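\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\PP{\mathrm P}
\def\GG{\mathcal G}
\def\KK{\mathbf K}
\def\EE{\mathbf E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimax Classification of Gaussian Mixture Data by Deep ReLU Networks: The Exponent Depends on the Variance Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast data from a Gaussian Mixture Model (GMM) with any number of components can be classified under a noise condition. Zhou and Huo imposed a noise condition with exponent $q$ on the discriminant function and obtained the rate $n^{-(q+1)/(q+2)}$ for deep ReLU networks. We show that this rate is never optimal under their condition, and that the optimal exponent depends on the ratio $\kappa$ of the largest to the smallest permitted variance. Let $\Lambda=\KK(k)-\EE(k)$ be the difference of the complete elliptic integrals of modulus $k=(2/\kappa-1)_+$. In every dimension, the minimax excess risk is $n^{-1/(2-q)+o(1)}$ if and only if $\Lambda\le 2(1-q)/q$. Otherwise we give a larger explicit exponent, which is exact above an explicit dimension. Under Tsybakov's original condition we find the exact exponent in every dimension. It equals $(q+1)/(q+2)$ if and only if $\Lambda\le 2/q$. One ReLU network of polylogarithmic size attains all these rates without knowing $q$ or the number of components.
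\end{abstract}

\section{Introduction}
This paper concerns the best possible accuracy in the binary classification of Gaussian mixture data. We observe $n$ independent copies of $(X,Y)\in\RR^d\times\{-1,1\}$, where $X$ follows a mixture of Gaussian distributions within each class. A function $f:\RR^d\to\RR$ has misclassification error $R(f)=\PP(\sgn f(X)\ne Y)$. We measure it by the excess risk $R(f)-R(f_c)$, where $f_c$ is the Bayes classifier.

Let $p$ be the density of $X$, let $f_\rho(x)=\mathrm E[Y|X=x]$ be the regression function, and let $D=pf_\rho$ be the discriminant function. Zhou and Huo \cite{ZH} assumed
\[
\PP(|D(X)|\le t)\le c_0t^q,\qquad t>0,
\]
and bounded the excess risk of a ReLU network by a multiple of $n^{-(q+1)/(q+2)}(\log n)^4$. Their condition is Tsybakov's noise condition with $D$ in place of $f_\rho$. The extreme eigenvalues $\tilde\sigma$ and $\sigma^*$ of the covariance matrices affect only the constant in their bound.

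We ask what the best rate under this condition is, and whether its exponent is really independent of $\tilde\sigma$ and $\sigma^*$. It turns out to depend on $\kappa=\sigma^*/\tilde\sigma$, for a reason that is specific to an unbounded domain. Near a point where $p(x)=n^{-m}$ there are about $n^{1-m}$ observations, and these determine $f_\rho(x)$ to within $n^{-(1-m)/2}$. A Gaussian mixture is an entire function, so one can also extrapolate to $x$ from the bulk of the data. The accuracy of this extrapolation depends on how much the variances can differ. We compute it by solving an extremal problem for subharmonic functions, and the classification rates follow.

\subsection{Related Work}
The closest work is \cite{ZH}. From it we take the model, the noise condition, and the idea of assembling a network from one Gaussian subnetwork per component. It contains no lower bound. Minimax results are available when each class is a single Gaussian \cite{LYPR,CZ}, including a recent analysis of gradient descent with flipped labels \cite{BLR}. In those models the Bayes classifier is linear. We know of no minimax classification rate for general GMMs under a noise condition.

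Noise conditions go back to Mammen and Tsybakov \cite{MT,Ts}. Audibert and Tsybakov \cite{AT} found the minimax rates for H\"older regression functions on a compact set. As the smoothness grows, their exponent tends to $(q+1)/2$ if the density is bounded below, and to $(q+1)/(q+2)$ if it is not. The effect of tails on kernel and nearest neighbor rules is studied in \cite{HK,GKM}. These papers assume finite smoothness, which does not allow extrapolation. Table \ref{tab} compares the rates.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Model & Noise condition on & Exponent\\ \hline\hline
\cite{AT} & compact, density bounded below & $f_\rho$ & $(q+1)/2$\\
\cite{AT} & compact, density not bounded below & $f_\rho$ & $(q+1)/(q+2)$\\ \hline
\cite{ZH} & GMM, upper bound only & $D$ & $(q+1)/(q+2)$\\ \hline\hline
This work & GMM, $\Lambda\le 2(1-q)/q$ & $D$ & $1/(2-q)$\\
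 & GMM, $\Lambda> 2(1-q)/q$ & $D$ & $\gamma_0>1/(2-q)$\\
 & GMM, $\Lambda\le 2/q$ & $f_\rho$ & $(q+1)/(q+2)$\\
 & GMM, $\Lambda> 2/q$ & $f_\rho$ & $\gamma_1>(q+1)/(q+2)$\\ \hline
\end{tabular}
\caption{Exponents of $1/n$ in the excess risk. The first two rows are limits of infinite smoothness. The numbers $\gamma_0,\gamma_1$ are defined in (\ref{gamma}), and Theorem \ref{lower} states when they are optimal.}
\label{tab}
\end{table}

Several of our tools come from elsewhere. The Hellinger analysis of our estimator is the standard one for Gaussian mixtures \cite{WS,GV}. Jung and Gao \cite{JG} compare distances between location mixtures through Nikolskii-type polynomial inequalities, and our Lemma \ref{local} is a local argument of this kind. The variance ratio $2$ is a known threshold in the detection of sparse heteroscedastic mixtures \cite{CJJ}. Extremal problems of complex analysis yield minimax exponents in population recovery \cite{PSW}, and weighted potential theory \cite{ST} is applied to the extrapolation of entire functions in \cite{BDM}. To our knowledge, the extremal problem solved here and its consequences are new.

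\subsection{Our Contributions}
\begin{enumerate}
\item Theorem \ref{compare} bounds the relative difference of two GMMs at a point in terms of their Hellinger distance. Its exponent is explicit and cannot be improved.
\item Theorem \ref{upper} gives a ReLU network whose excess risk is at most $n^{-1/(2-q)+o(1)}$ under the condition of \cite{ZH}, and smaller when $\kappa$ is near $1$. This improves on \cite{ZH} by a power of $n$ for every $q$, uniformly in the number of components.
\item Theorem \ref{lower} gives matching lower bounds. Under the condition of \cite{ZH}, and only when the exponent exceeds $1/(2-q)$, it requires $d$ to be above an explicit number. Proposition \ref{dimone} shows that some such requirement is necessary.
\end{enumerate}
Section \ref{sec:form} sets up the problem. Section \ref{sec:I} states Theorem \ref{compare}, Section \ref{sec:meth} defines the network, and Section \ref{sec:II} states Theorems \ref{upper} and \ref{lower}. The three theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}. Section \ref{sec:concl} concludes, and the Appendix contains the supporting proofs.

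\section{Problem Formulations}\label{sec:form}
\subsection{Gaussian Mixture Models}
Let $\mathcal N(x,\mu,\Sigma)$ denote the Gaussian density. A GMM $\rho$ consists of $K$ Gaussian components, weights $P_j\ge0$ with sum $1$, and a partition of $\{1,\dots,K\}$ into classes $\mathcal T^+$ and $\mathcal T^-$. The joint density of $(X,Y)$ at $(x,\pm1)$ is
\[
D^\pm(x)=\sum_{j\in\mathcal T^\pm}P_j\,\mathcal N(x,\mu_j,\Sigma_j).
\]
Thus $p=D^++D^-$, $D=D^+-D^-$ and $f_c=\sgn D$, with $\sgn 0=1$. The excess risk is
\begin{equation}\label{excess}
R(f)-R(f_c)=\int_{\{\sgn f\ne f_c\}}|D(x)|\,dx.
\end{equation}
Fix $\mu^*\ge0$ and $0<\tilde\sigma<\sigma^*$. Let $\GG$ be the set of GMMs, with any finite $K$, such that $\|\mu_j\|\le\mu^*$ and $\tilde\sigma I\preceq\Sigma_j\preceq\sigma^*I$ for all $j$. By rescaling $x$, we assume
\[
\tilde\sigma=1,\qquad \sigma^*=\kappa>1.
\]
Constants $c,C>0$ may change from line to line and depend on $d,\kappa,\mu^*,q,c_0$, but not on $K$ or $n$. We write $\asymp$ for equality up to such constants. Every component density, and hence every $p$, satisfies
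\begin{equation}\label{tails}
ce^{-(\|x\|+\mu^*)^2/2}\le p(x)\le\min\{\tfrac12,\;Ce^{-\|x\|^2/(4\kappa)}\},\qquad \|\nabla\log p(x)\|\le C(1+\|x\|).
\end{equation}
The squared Hellinger distance is $H^2(\rho_1,\rho_2)=\sum_\pm\int\big((D_1^\pm)^{1/2}-(D_2^\pm)^{1/2}\big)^2dx$.

\subsection{Two Noise Conditions}
A parameter $\theta\in\{0,1\}$ lets us treat both conditions together.
\begin{assumption}\label{noise}
For all $t>0$, $\ \PP\big(|D(X)|\le t\,p(X)^\theta\big)\le c_0t^q$.
\end{assumption}
The case $\theta=0$ is the condition of \cite{ZH}, and $\theta=1$ is Tsybakov's. The next lemma limits the possible values of $q$.

\begin{lemma}\label{range}
For every $\rho\in\GG$ and $0<t\le c$,
\begin{equation}\label{lowdens}
c\,t(\log\tfrac1t)^{d/2-1}\le\PP(p(X)\le t)\le C\,t(\log\tfrac1t)^{d/2}.
\end{equation}
Hence Assumption \ref{noise} with $\theta=0$ forces $q\le1$, and $q<1$ if $d\ge3$. With $\theta=1$, it forces $q\le1$ whenever $D$ takes both signs.
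\end{lemma}
In particular, the exponent in \cite{ZH} never exceeds $2/3$. From now on,
\[
0<q<1\ \text{ if }\theta=0,\qquad 0<q\le1\ \text{ if }\theta=1.
\]
We write $\mathfrak R_n=\inf_{\hat f}\sup_\rho\mathrm E[R(\hat f)-R(f_c)]$ for the minimax excess risk. The infimum is over all classifiers built from $n$ samples, and the supremum is over all $\rho\in\GG$ satisfying Assumption \ref{noise}.

\section{Main Results I: Comparison of Two GMMs in the Tails}\label{sec:I}
Put
\[
k=(2/\kappa-1)_+,\qquad a=\frac{1-k}2=\min\Big\{\frac12,1-\frac1\kappa\Big\},\qquad Q(s)=\sqrt{\frac{1-k^2s^2}{1-s^2}}.
\]
The complete elliptic integrals are $\KK=\int_0^1((1-s^2)(1-k^2s^2))^{-1/2}ds$ and $\EE=\int_0^1Q(s)\,ds$. Their difference $\Lambda=\KK-\EE$ vanishes for $\kappa\ge2$ and increases to infinity as $\kappa\downarrow1$. Set
\[
A=\EE-1,\qquad B=1-\EE+(1-k^2)\KK,\qquad m_1=\frac1{1+\Lambda},\qquad m_2=\frac1B.
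\]
Then $m_1=m_2=1$ if $\kappa\ge2$, and $m_1<1<m_2$ otherwise (see (\ref{AB}) below). With $\alpha=(1-Bm)/(A+B)$ and $\beta=(1+Am)/(A+B)$, define
\begin{equation}\label{omega}
\omega(m)=\begin{cases}
\dfrac{1-m}2,&0\le m\le m_1,\\[6pt]
\dfrac{1-m}2+\dfrac12\displaystyle\int_{1/k}^{\sqrt{\beta/\alpha}}Q(s)\Big(\alpha+\frac\beta{s^2}\Big)ds,&m_1<m<m_2,\\[8pt]
0,&m\ge m_2.
\end{cases}
\end{equation}

\begin{lemma}\label{omegaprop}
The function $\omega$ is continuous, non-increasing, and positive on $[0,m_2)$. It satisfies $\omega(m)\ge(1-m)/2$, with equality exactly when $m\le m_1$. Also, $\omega(1)\to1/2$ as $\kappa\downarrow1$.
\end{lemma}

\begin{theorem}\label{compare}
Let $N\ge1$, and let $\rho_1,\rho_2\in\GG$ satisfy $H^2(\rho_1,\rho_2)\le e^{-N}$. For every $m\ge0$ and every $x$ with $p_1(x)\ge e^{-mN}$,
\[
|D_1(x)-D_2(x)|+|p_1(x)-p_2(x)|\le e^{-\omega(m)N+C\sqrt N}\,\big(p_1(x)+p_2(x)\big).
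\]
\end{theorem}

To interpret this, take $N\approx\log n$. Where the density is $n^{-m}$, the sample determines the regression function to within $n^{-\omega(m)}$. For $m\le m_1$ this is the accuracy that the nearby observations give alone. For $m_1<m<m_2$, extrapolation gains a power of $n$. When $\kappa<2$, this range includes points with $m>1$, near which there are typically no observations. Remark \ref{sharp} shows that $\omega(m)$ cannot be increased.

\section{Methodology}\label{sec:meth}
\subsection{The Gaussian Gate}
A ReLU network is a composition of affine maps and the coordinatewise function $\max\{\cdot,0\}$. We use one fixed subnetwork, built from the squaring gate of Yarotsky \cite{Ya}.
\begin{lemma}\label{gate}
For $0<\epsilon<1/2$ there is a ReLU network $G_\epsilon:\RR^d\to[0,1]$ of width $O(d)$ and depth $O(\log^2(1/\epsilon))$ such that $|G_\epsilon(r)-e^{-\|r\|^2}|\le\epsilon$ for all $r\in\RR^d$.
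\end{lemma}
Polylogarithmically many gates suffice, however large $K$ is. Write $\|\rho_1-\rho_2\|_\infty=\max_\pm\|D_1^\pm-D_2^\pm\|_\infty$.
\begin{lemma}\label{reduce}
There is $C_1=C_1(d,\kappa,\mu^*)$ with the following property. For $n\ge3$, let $\GG_n$ be the set of GMMs in $\GG$ with at most $C_1(\log n)^d$ components. Then each $\rho\in\GG$ satisfies $\|\rho-\rho'\|_\infty\le n^{-3}$ for some $\rho'\in\GG_n$.
\end{lemma}

\subsection{The Hypothesis Space and the Loss}
\begin{definition}[Hypothesis Space $\mathcal H$]
The space $\mathcal H$ consists of the networks with two outputs
\[
g^\pm(x)=\sum_{j\in\mathcal T^\pm}\frac{P_j}{\sqrt{(2\pi)^d|\Sigma_j|}}\;G_{n^{-3}}\Big(\Sigma_j^{-1/2}\frac{x-\mu_j}{\sqrt2}\Big),
\]
where the parameters are those of some member of $\GG_n$.
\end{definition}
These networks have depth $O((\log n)^2)$ and width $O((\log n)^d)$. Only the first and last layers are trained. The outputs are nonnegative and lie within $n^{-3}$ of the functions $D^\pm$ of the underlying GMM. Given the sample $z=\{(x_i,y_i)\}_{i=1}^n$, we take a measurable minimizer and the difference of its outputs:
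\begin{equation}\label{erm}
\hat g\in\arg\min_{g\in\mathcal H}\ -\frac1n\sum_{i=1}^n\log\big(g^{y_i}(x_i)+n^{-2}\big),\qquad f_z=\hat g^+-\hat g^-.
\end{equation}
Unlike the hinge loss used in \cite{ZH}, this loss fits the joint distribution of $(X,Y)$. The procedure uses $\mu^*,\tilde\sigma,\sigma^*$, but not $K,\theta,q$ or $c_0$.

\section{Main Results II: Minimax Rates of the Excess Risk}\label{sec:II}
Define the exponent
\begin{equation}\label{gamma}
\gamma_\theta=\gamma_\theta(\kappa,q)=\min_{m\ge0}\ \max\big\{\omega(m)+m,\ \ (1+q)\,\omega(m)+(1-\theta)qm\big\}.
\end{equation}

\begin{theorem}\label{upper}
Let $d\ge1$, $n\ge3$ and $0<\delta<1$. If $\rho\in\GG$ satisfies Assumption \ref{noise}, then with probability at least $1-\delta$,
\[
R(f_z)-R(f_c)\le e^{C\sqrt{\log n}}\,\log\Big(\frac2\delta\Big)\,n^{-\gamma_\theta}.
\]
\end{theorem}

A lower bound needs $c_0$ to be not too small, since otherwise the class is empty. Let $c_*$ be the least constant with which the one-component model $D=p=\mathcal N(\cdot,0,I)$ satisfies Assumption \ref{noise}. It equals $1$ if $\theta=1$, and it is finite by (\ref{lowdens}) if $\theta=0$.

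\begin{theorem}\label{lower}
Let $c_0>c_*$. If $\theta=0$, assume also that
\begin{equation}\label{dim}
d\ge\frac{q^2\Lambda}{1-q}-2q.
\end{equation}
Then $\mathfrak R_n=n^{-\gamma_\theta+o(1)}$. The lower bound uses only GMMs whose components are distinct and centered, with diagonal covariances.
\end{theorem}

\begin{proposition}\label{values}
We have $\gamma_\theta<(q+1)/2$, and $\gamma_\theta\to(q+1)/2$ as $\kappa\downarrow1$. Moreover,
\begin{align*}
\gamma_0&\ge\frac1{2-q},&&\text{with equality if and only if }\ \Lambda\le\frac{2(1-q)}q,\\
\gamma_1&\ge\frac{q+1}{q+2},&&\text{with equality if and only if }\ \Lambda\le\frac2q.
\end{align*}
\end{proposition}

Condition (\ref{dim}) is automatic when $\Lambda\le2(1-q)/q$. So both thresholds in Proposition \ref{values} are exact thresholds for the minimax rate in every dimension. Since $1/(2-q)>(q+1)/(q+2)$, the exponent of \cite{ZH} is never optimal under the condition assumed there. As $q\uparrow1$, our exponent tends to $1$ while theirs tends to $2/3$.

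Under Tsybakov's original condition the picture is different. Numerically, $\Lambda\approx0.22$, $0.72$ and $1.98$ at $\kappa=4/3$, $10/9$ and $1.01$. Thus $(q+1)/(q+2)$ is the minimax exponent for every $q$ as soon as the variances may differ by one percent. As $\kappa$ decreases to $1$, the exponent moves between the two limits of \cite{AT}.

Finally, the dimension cannot be removed from Theorem \ref{lower}.
\begin{proposition}\label{dimone}
Let $d=1$, $\theta=0$ and $1/2<q<1$. If $\kappa$ is close enough to $1$, then Theorem \ref{upper} holds with $\gamma_0$ replaced by a number larger than $(q+1)/2$.
\end{proposition}

\section{Proof of Theorem \ref{compare}: Extrapolation into the Tails}\label{sec:p1}
We first prove a bound that uses only local information. We then solve the extremal problem and combine the two. In this section $\bar p=p_1+p_2\le1$, and $\Delta$ is either $D_1-D_2$ or $p_1-p_2$.

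\subsection{A Local Bound}
\begin{lemma}\label{local}
If $N\ge1$ and $H^2(\rho_1,\rho_2)\le e^{-N}$, then for all $x\in\RR^d$,
\[
|\Delta(x)|\le CN^d(1+\|x\|)^{d/2}e^{-N/2}\,\bar p(x)^{1/2}.
\]
\end{lemma}
\begin{proof}
Since $|\Delta|\le\sum_\pm|D_1^\pm-D_2^\pm|$, the Cauchy--Schwarz inequality gives $\int\Delta^2/\bar p\le2e^{-N}$. Let $\ell=1/(1+\|x\|)$ and $\psi(\xi)=\Delta(x+\ell\xi)$. For $\xi\in\CC^d$ with $\|\xi\|_\infty\le4$, the modulus of each component at $x+\ell\xi$ is at most $C$ times its value at $x$. Hence $|\psi|\le C\bar p(x)$ on this polydisc, and
\[
\int_{[-1,1]^d}\psi^2\le C\ell^{-d}\bar p(x)e^{-N}.
\]
Let $T$ be the Taylor polynomial of $\psi$ at $0$ of degree $\lceil N\rceil$ in each variable. Cauchy's estimates give $|\psi-T|\le C4^{-N}\bar p(x)$ on $[-1,1]^d$. The orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{j+1/2}$ on $[-1,1]$. Expanding $T$ in products of these polynomials gives $|T(0)|\le CN^d\|T\|_{L^2([-1,1]^d)}$. As $T(0)=\Delta(x)$, the lemma follows.
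\end{proof}

\subsection{The Extremal Function}
We begin with two identities. With $Y=\sqrt{(1-s^2)(1-k^2s^2)}$, differentiation shows that $(Q-1)/s^2=\frac d{ds}\frac{1-Y}s+\frac{1-k^2}Y-Q$ on $(0,1)$. Therefore
\begin{equation}\label{AB}
A=\int_0^1(Q(s)-1)\,ds,\qquad B=\int_0^1\frac{Q(s)-1}{s^2}\,ds.
\end{equation}
In particular $A,B>0$, and $B$ decreases strictly in $k$ from the value $1$ at $k=0$. The definitions also give
\begin{equation}\label{ids}
\beta-\alpha=m,\qquad \alpha A+\beta B=1,\qquad k^2A+B=(1-k^2)(1+\Lambda).
\end{equation}
By the last identity, $k^2\beta\ge\alpha$ if and only if $m\ge m_1$, with equality at $m=m_1$.

\begin{proposition}\label{extremal}
Let $1<\kappa<2$ and $m_1\le m<m_2$. There is a uniformly continuous subharmonic function $W=W_m$ on $\CC$ with the following properties.
\begin{enumerate}
\item[(a)] $W(w)\le a(\re w)_+$ for all $w\in\CC$.
\item[(b)] $W(w)\le(w+m-1)/2$ for real $w\ge-m$. If $m=m_1$, equality holds on $[-m,0]$.
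\item[(c)] $W(0)=-\omega(m)$.
\end{enumerate}
Conversely, let $\epsilon\ge0$, and let $V$ be subharmonic on $\CC$ with
\begin{equation}\label{obst}
V(w)\le a(\re w)_++\epsilon(1+|w|^{1/2})\ \text{ on }\CC,\qquad V(w)\le\frac{w+m-1}2+\epsilon\ \text{ on }[-m,0].
\end{equation}
Then $V(0)\le-\omega(m)+C\epsilon$, where $C$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $s_0=\sqrt{\beta/\alpha}\ge1/k$ and $\Gamma=\{iy:|y|\ge2\sqrt{\alpha\beta}\}$. The map
\[
w(s)=\alpha s-\beta/s
\]
sends $\{\re s>0\}$ conformally onto $\CC\setminus\Gamma$. The sign of $\im w$ is that of $\im s$, and the sign of $\re w$ is that of $|s|-s_0$. The segment $[1,1/k]$ goes to $[-m,b]$, where $b\le0$, and $b=0$ exactly when $m=m_1$.

Take the principal branch of $Q$ on the open first quadrant. The map $t\mapsto(1-k^2t)/(1-t)$ preserves the upper half-plane, so $\im Q>0$ there. The boundary values of $Q$ are positive on $(0,1)\cup(1/k,\infty)$ and equal $i|Q|$ on $(1,1/k)$. On the imaginary axis, $Q(iy)$ is real and decreases from $1$ to $k$. On the closed quadrant define
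\[
W(w(s))=\frac12\re\int_0^s(1-Q(t))\Big(\alpha+\frac\beta{t^2}\Big)dt,
\]
and extend by $W(\bar w)=W(w)$. The integrand is regular at $0$ and integrable at $1$. It is real on the imaginary axis, so $W=0$ on both sides of $\Gamma$, and $W$ is continuous on $\CC$. Writing $w=w'+iw''$, we have in the upper half-plane off $\Gamma$
\begin{equation}\label{grad}
\frac{\partial W}{\partial w'}=\frac{1-\re Q(s)}2,\qquad \frac{\partial W}{\partial w''}=\frac{\im Q(s)}2>0.
\end{equation}
By reflection, $W$ is harmonic on $\Omega=\CC\setminus(\Gamma\cup[-m,b])$.

\emph{Subharmonicity.} Across $(-m,b)$, the derivative $\partial W/\partial w''$ jumps up by $|Q|$. A point of the upper half of $\Gamma$, other than its tip, corresponds to $s=iy_1$ from the left and to $s=iy_2$ from the right, with $y_1<s_0<y_2$. There $\partial W/\partial w'$ jumps up by $(Q(iy_1)-Q(iy_2))/2>0$. So $W$ is subharmonic away from four endpoints. These are removable because $W$ is continuous \cite[Section 3.6]{Ra}.

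\emph{Properties (a)--(c).} As $s\to0$ we have $W\to0$. The function $W-a\re w$ is the real part of a primitive of $\frac12(k-Q(s))(\alpha+\beta/s^2)$, which is $O(|s|^{-2})$ at infinity. It therefore has a limit as $s\to\infty$, and the imaginary axis shows that the limit is $0$. Hence
\begin{equation}\label{inf}
W(w)-a(\re w)_+\to0\qquad\text{as }|w|\to\infty.
\end{equation}
This gives uniform continuity. It also gives (a), because $W$ is non-decreasing in $|w''|$ by (\ref{grad}). By (\ref{AB}) and (\ref{ids}), $W(-m)=-(\alpha A+\beta B)/2=-1/2$. Along the real axis, $W$ has slope $1/2$ on $(-m,b)$ and slope $(1-Q)/2<1/2$ on $(b,\infty)$. This gives (b). Integrating the slope up to $w(s_0)=0$ gives (c).

\emph{The converse.} If $b=0$, the claim is contained in (\ref{obst}). Otherwise $0\in\Omega$. The function $U=\re\sqrt{\alpha s}+\re\sqrt{\beta/s}$ is harmonic on $\CC\setminus\Gamma$, and $\sqrt2\,U\ge|w|^{1/2}$ because $\re s>0$. Thus $V-W-\epsilon(1+\sqrt2\,U)$ is subharmonic on $\Omega$. It is bounded above by (\ref{obst}) and (\ref{inf}). Its upper limit is at most $0$ on $\Gamma$, where $W=0$, and on $[-m,b]$, where $W=(w+m-1)/2$. The maximum principle for functions bounded above allows the one exceptional boundary point $\infty$ \cite[Section 3.6]{Ra}, so the function is at most $0$ on $\Omega$. Finally, $U(0)=2(\alpha\beta)^{1/4}$ and $\alpha\le\beta\le1/B$.
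\end{proof}

\subsection{Proof of Theorem \ref{compare}}
The claim is trivial if $m\ge m_2$. Let $m<m_2$, so that $\|x\|\le C\sqrt N$ by (\ref{tails}). Define $m'\in[0,m]$ by $m'N=\min\{\|x\|^2/2,\ \log(1/\bar p(x))\}$. By (\ref{tails}),
\begin{equation}\label{mprime}
\bar p(x)\ge e^{-m'N-C\sqrt N}.
\end{equation}
As $\omega$ is non-increasing, it suffices to show that $|\Delta(x)|\le e^{-\omega(m')N+C\sqrt N}\bar p(x)$. If $m'\le m_1$, this follows from Lemma \ref{local} and (\ref{mprime}).

Now let $m_1<m'<m_2$, so that $\kappa<2$ and $x\neq0$. We may assume $\Delta(x)\ne0$. With $\mathbf e=x/\|x\|$, define
\[
V(w)=\re w+\frac1N\log\frac{\max\{|\Delta(\xi\mathbf e)|:\xi\in\CC,\ \xi^2=\|x\|^2+2Nw\}}{\bar p(x)}.
\]
Away from the branch point, $V$ is locally the maximum of two subharmonic functions. Since $e^V$ is continuous, $V$ is subharmonic on $\CC$.

At $\xi\mathbf e$, each component is a positive multiple of $\exp(-\tau\xi^2/2+\tau'\xi)$, with $1-a\le\tau\le1$ and $|\tau'|\le\mu^*$. Also $|\xi|\le\|x\|+\sqrt{2N|w|}$. So the modulus of the component at $\xi\mathbf e$, divided by its value at $x$, is at most
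\begin{equation}\label{ratio}
\exp\big(-N\re w+Na(\re w)_++C\sqrt N(1+|w|^{1/2})\big).
\end{equation}
Summing over the components gives the first inequality in (\ref{obst}) with $\epsilon=C/\sqrt N$.

If $-m'\le w\le0$, then $\xi$ is real and $|\xi|\le\|x\|$. By (\ref{ratio}), $\bar p(\xi\mathbf e)\le\bar p(x)e^{-Nw+C\sqrt N}$. Lemma \ref{local} at $\xi\mathbf e$ and (\ref{mprime}) now give
\[
V(w)\le w-\frac12-\frac w2+\frac{m'}2+\frac C{\sqrt N}.
\]
This is the second inequality in (\ref{obst}), for $m'$. Proposition \ref{extremal} yields $V(0)\le-\omega(m')+C/\sqrt N$. Since $|\Delta(x)|\le e^{NV(0)}\bar p(x)$, the proof is complete.\qed

\section{Proof of Theorem \ref{upper}: Generalization Analysis}\label{sec:p2}
\subsection{Upper Bound of the Hellinger Distance}
Let $\hat\rho\in\GG_n$ be the GMM underlying $\hat g$, with density $\hat p$ and discriminant function $\hat D$.
\begin{lemma}\label{hell}
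There is $C_2\ge2$ such that, for every $\rho\in\GG$, with probability at least $1-\delta$,
\[
H^2(\rho,\hat\rho)\le C_2(\log n)^{d+1}\log(2/\delta)/n.
\]
\end{lemma}
\begin{proof}
The components are Lipschitz in their parameters, uniformly in $x$. So $\GG_n$ contains an $n^{-3}$-net $\mathcal C$ for $\|\cdot\|_\infty$ with $\log|\mathcal C|\le C(\log n)^{d+1}$. Let $\rho_\circ\in\mathcal C$ be nearest to $\hat\rho$, and take $\rho'$ from Lemma \ref{reduce}. Changing a nonnegative number $t$ by $n^{-3}$, to another nonnegative number, changes $\log(t+n^{-2})$ by at most $1/n$. We pass from $\rho_\circ$ to $\hat\rho$ to $\hat g$, use (\ref{erm}), and then pass from the network of $\rho'$ to $\rho'$ to $\rho$. This gives
\begin{equation}\label{lr}
\prod_{i=1}^n\bigg(\frac{D_\circ^{y_i}(x_i)+n^{-2}}{D^{y_i}(x_i)+n^{-2}}\bigg)^{1/2}\ge e^{-2}.
\end{equation}
For a fixed $\rho_\circ\in\mathcal C$, each factor has expectation at most
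\[
\sum_\pm\int(D^\pm)^{1/2}\big((D_\circ^\pm)^{1/2}+n^{-1}\big)dx\le1-\tfrac12H^2(\rho,\rho_\circ)+\frac Cn.
\]
By Markov's inequality, (\ref{lr}) then has probability at most $Ce^{-nH^2(\rho,\rho_\circ)/2}$. A union bound over $\mathcal C$ proves the claim for $\rho_\circ$. Finally, (\ref{tails}) gives $H^2(\rho_\circ,\hat\rho)\le2\int\min\{n^{-3},Ce^{-\|x\|^2/(4\kappa)}\}dx\le C/n$.
\end{proof}

\subsection{Decomposition by Density Levels}\label{levels}
\begin{proof}[Proof of Theorem \ref{upper}]
We work on the event of Lemma \ref{hell} and write its bound as $e^{-N}$, so that $N\le\log n$. Since $\gamma_\theta\le1$, the theorem is trivial if $N<1$. Otherwise it suffices to bound the excess risk by $e^{-\gamma_\theta N+C\sqrt N}$.

By (\ref{lowdens}), the set $\{p<e^{-N}\}$ contributes at most $CN^{d/2}e^{-N}$ to (\ref{excess}). For $j=1,\dots,\lceil N\rceil$, let
\[
S_j=\{x:\sgn f_z(x)\ne f_c(x),\ e^{-j}\le p(x)<e^{1-j}\},\qquad m=j/N,\qquad \epsilon_j=e^{-\omega(m)N+C\sqrt N},
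\]
with $C$ from Theorem \ref{compare}. We claim that
\begin{equation}\label{margin}
|D|\le6\epsilon_jp\quad\text{on }S_j.
\end{equation}
This is clear if $\epsilon_j>1/2$. Otherwise Theorem \ref{compare} gives first $\hat p\le3p$ and then $|D-\hat D|\le4\epsilon_jp$. On $S_j$ we have $|D|\le|D-f_z|\le|D-\hat D|+2n^{-3}$ and $\epsilon_jp\ge e^{-3N/2-1}\ge n^{-3}$. This proves (\ref{margin}).

By (\ref{lowdens}), $\PP(S_j)\le CN^{d/2}e^{-mN}$. By (\ref{margin}) and Assumption \ref{noise}, also $\PP(S_j)\le C(\epsilon_je^{-(1-\theta)mN})^q$. Therefore
\begin{equation}\label{level}
\int_{S_j}|D|\le6\epsilon_j\PP(S_j)\le\exp\Big(C\sqrt N-N\max\big\{\omega(m)+m,\ (1+q)\omega(m)+(1-\theta)qm\big\}\Big).
\end{equation}
Summing over $j$ and using (\ref{gamma}) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{lower}: The Lower Bound}\label{sec:p3}
We turn the extremal function into a signed mixture of Gaussians. We then add it to, and subtract it from, a discriminant function with a very flat zero in the tail. Throughout, $0<m<m_2$ is fixed, $N=\log n\to\infty$, and $u=\|x\|^2/2$. Constants may also depend on the fixed parameters of the construction.

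\subsection{Realizing the Extremal Function}
We use the one-variable case of H\"ormander's theorem \cite[Theorem 4.4.2]{Ho}. If $\varphi$ is subharmonic on $\CC$ and $\int|\psi|^2e^{-2\varphi}<\infty$, then the equation $\bar\partial U=\psi$ has a solution with
\[
\int_\CC|U|^2e^{-2\varphi}(1+|w|^2)^{-2}\le\int_\CC|\psi|^2e^{-2\varphi}.
\]

\begin{lemma}\label{realize}
Fix $\epsilon>0$. For large $N$ there is a real signed measure $\nu$, supported on finitely many irrational multiples of $a$ in $(0,a)$, such that $F(w)=\int e^{rw}d\nu(r)$ has the following properties.
\begin{enumerate}
\item[(i)] The total variation $\|\nu\|$ tends to $0$.
\item[(ii)] $h:=F(0)\asymp n^{-\omega(m)-\epsilon m}$, and $|F(w)|\le hn^{o(1)}$ for complex $|w|\le d+1$.
\item[(iii)] $\int_{\RR^d}e^{-u-\epsilon(u-mN)}F(u-mN)^2\,dx=o(1/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a uniformly continuous subharmonic $W$ with properties (a)--(c) of Proposition \ref{extremal}. In the cases not covered there, use $W(w)=(\re w+m-1)/2$ if $\kappa\ge2$, and $W(w)=W_{m_1}(w+m-m_1)$ if $\kappa<2$ and $m<m_1$. Put $\varphi(w)=(N-5/a)W(w/N)$. By (a), (b) and $a\le1/2$,
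\begin{equation}\label{phi}
\varphi(w)+\frac{5(\re w)_+}N\le\begin{cases}a(\re w)_+,&w\in\CC,\\ (w+mN-N)/2+C,&w\ge-mN.\end{cases}
\end{equation}
By uniform continuity, $\varphi$ varies by $o(N)$ on discs of any fixed radius, uniformly in the center.

Let $\chi$ be smooth, supported in the unit disc, and equal to $1$ near $0$. Apply H\"ormander's theorem to $\psi=e^{\varphi(0)}\bar\partial\chi/w$, and set $F_0=e^{\varphi(0)}\chi-wU$. Then $F_0$ is entire. Since $U$ is holomorphic near $0$, we have $F_0(0)=e^{\varphi(0)}\asymp n^{-\omega(m)}$. Moreover, $\int|F_0|^2e^{-2\varphi}(1+|w|^2)^{-3}\le e^{o(N)}$. The mean value inequality on unit discs gives $|F_0(w)|\le(1+|w|)^3e^{\varphi(w)+o(N)}$.

For $t\in\CC$ we have $|(e^t-1)/t|\le Ce^{(\re t)_+}/(1+|t|)$. Hence $F_1(w)=F_0(w)\big(\frac{e^{w/N}-1}{w/N}\big)^5$ satisfies $F_1(0)=F_0(0)$ and
\begin{equation}\label{F1}
|F_1(w)|\le(1+|w|)^{-2}\exp\Big(\varphi(w)+\frac{5(\re w)_+}N+o(N)\Big).
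\end{equation}
Let $\Phi(r)=\frac1{2\pi}\int_\RR F_1(iy)e^{-iry}dy$. By (\ref{phi}) and (\ref{F1}), $\Phi$ is continuous and $|\Phi|\le e^{o(N)}$. Moving the line of integration to $\re w\to\pm\infty$ shows that $\Phi$ vanishes outside $[0,a]$. By Fourier inversion, $F_1(w)=\int_0^ae^{rw}\Phi(r)\,dr$.

First take $d\nu=n^{-\epsilon m}\re\Phi(r)\,dr$, so that $F(w)=n^{-\epsilon m}(F_1(w)+\overline{F_1(\bar w)})/2$. Then (i) and (ii) hold. By (\ref{phi}) and (\ref{F1}), $F(u-mN)^2\le e^un^{-1-2\epsilon m+o(1)}$. So the integral in (iii) is at most $n^{-1-\epsilon m+o(1)}\int e^{-\epsilon u}dx=o(1/n)$.

Finally, for each fixed $N$, cut $[0,a]$ into short intervals and move the mass of each to an irrational multiple of $a$ inside it. This does not increase $\|\nu\|$. As the mesh tends to $0$, the function $F$ converges locally uniformly. The integral in (iii) converges by dominated convergence, because $|F(w)|\le\|\nu\|(1+e^{aw})$ for real $w$ and $2a\le1$. A fine enough mesh therefore preserves (i)--(iii).
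\end{proof}

\subsection{Two Indistinguishable GMMs}
\begin{proposition}\label{twopoint}
Let $c_0>c_*$ and $v>0$, and let $J$ be a positive even integer. Suppose that
\begin{equation}\label{cond}
\frac v{\omega(m)}<\frac dJ\le q,\qquad m+v>q\big(\omega(m)+(1-\theta)m\big).
\end{equation}
Then $\mathfrak R_n\ge n^{-m-\omega(m)-v-o(1)}$.
\end{proposition}
\begin{proof}
\emph{Step 1: construction.} Let $L>J$ be even, and put $\epsilon=a/L$ and $\omega'=\omega(m)+\epsilon m$. We take $L$ so large that
\begin{equation}\label{L}
Lv/d>\omega',\qquad m+v>q\big(\omega'+(1-\theta)m\big).
\end{equation}
Take $\nu$, $F$ and $h\asymp n^{-\omega'}$ from Lemma \ref{realize}. Put $\eta=n^{-v/d}$ and $\lambda=h/\eta^J$. Then $\lambda\to0$ by (\ref{cond}), and $\eta^L=o(h)$ by (\ref{L}). Introduce the coordinates
\[
w_i=\frac{x_i^2}2-\frac{mN}d,\qquad \mathbf w=(w_1,\dots,w_d),\qquad w=\sum_iw_i=u-mN,\qquad \zeta_i=e^{\epsilon w_i},
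\]
and the functions
\[
T_i=\frac{1-\zeta_i}{1+\zeta_i},\qquad \Pi=\prod_{i=1}^d(1+\zeta_i)^L,\qquad f_0=\frac1d\sum_{i=1}^d\big(\lambda T_i^J+(1-\lambda)T_i^L\big),\qquad g=\frac{F(w)}\Pi.
\]
Since $\Pi\ge1+e^{aw}$, we have $|g|\le\|\nu\|\to0$. With a constant $Z$ to be chosen, define
\[
D_1=Z^{-1}e^{-u}\,\Pi\,(f_0+g),\qquad D_2=Z^{-1}e^{-u}\,\Pi\,(f_0-g).
\]

The function $\Pi f_0$ is a polynomial of degree at most $L$ in each $\zeta_i$. Its coefficients are bounded in modulus by those of $\Pi$. The monomials $1$ and $\prod_i\zeta_i^L=e^{aw}$ have coefficient $1$. The monomial $\prod_i\zeta_i=e^{\epsilon w}$ has coefficient at most $-(1-2\lambda)L^d\le-1$.

After multiplication by $e^{-u}$, each monomial, and each term $e^{rw}$ of $F$, is a positive multiple of a centered Gaussian density. Its inverse covariance is diagonal, with entries in $[1-a,1]\subset[1/\kappa,1]$. These Gaussians are distinct because the ratios $r/a$ are irrational. Assign each Gaussian to the class given by the sign of its coefficient, use the modulus of the coefficient as its weight, and choose $Z$ so that the weights sum to $1$. We obtain $\rho_1,\rho_2\in\GG$ with discriminant functions $D_1,D_2$ and a common marginal density $p$. They satisfy
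\begin{equation}\label{sand}
e^{-u}\le Zp\le2e^{-u}\Pi,\qquad ZD_1^\pm,\ ZD_2^\pm\ge e^{-u+\epsilon w}.
\end{equation}
As $n\to\infty$, the weight of the positive component $\mathcal N(\cdot,0,I)$ tends to $1$, and $Z\to(2\pi)^{d/2}$.

\emph{Step 2: Hellinger distance.} Because the marginals agree, $|D_1^\pm-D_2^\pm|=Z^{-1}e^{-u}|F(w)|$. By (\ref{sand}) and Lemma \ref{realize}(iii),
\[
H^2(\rho_1,\rho_2)\le C\int e^{-u-\epsilon w}F(w)^2dx=o(1/n).
\]

\emph{Step 3: behavior near $\mathbf w=0$.} On the set $\{\|\mathbf w\|_\infty\le1\}$ we have $\Pi\asymp1$ and $p\asymp n^{-m}$. The map $x\mapsto\mathbf w$ is $2^d$-to-one there, with Jacobian of order $N^{d/2}$. Since $|T_i|=\tanh(\epsilon|w_i|/2)$,
\begin{equation}\label{f0}
f_0\asymp h\big(\|\mathbf w\|_\infty/\eta\big)^J+\|\mathbf w\|_\infty^L.
\end{equation}
Let $h_0=2^{-dL}h$ be the value of $g$ at $\mathbf w=0$. Lemma \ref{realize}(ii) and Cauchy's estimate give $\|\nabla_{\mathbf w}g\|\le hn^{o(1)}=o(h/\eta)$. Hence, uniformly on this set,
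\begin{equation}\label{g}
|g-h_0|\le o(1)\,h\|\mathbf w\|_\infty/\eta\le o(1)(h+f_0).
\end{equation}
We claim that, for both signs and all $t>0$,
\begin{equation}\label{sub}
\operatorname{vol}\{\mathbf w\in[-1,1]^d:|f_0\pm g|\le t\}\le C\eta^d(t/h)^q.
\end{equation}
If $t\ge h_0/4$, then (\ref{g}) gives $f_0\le Ct$ on the set in question. So $\|\mathbf w\|_\infty\le C\eta(t/h)^{1/J}$, and (\ref{sub}) follows from $d/J\le q$.

If $t<h_0/4$, then (\ref{g}) forces $f_0\asymp h$, so $c\eta\le\|\mathbf w\|_\infty\le C\eta$. This shell is covered by the $2d$ boxes $\{\pm w_i\ge c\eta,\ \|\mathbf w\|_\infty\le C\eta\}$. On such a box $|\partial f_0/\partial w_i|\ge ch/\eta$, which dominates $|\partial g/\partial w_i|$. The set therefore meets each segment of the box in direction $i$ in length at most $C\eta t/h$. Its volume is at most $C\eta^dt/h$, and (\ref{sub}) follows from $q\le1$.

\emph{Step 4: the noise condition.} Let $D$ be $D_1$ or $D_2$, and let $E_t=\{|D|\le tp^\theta\}$. By (\ref{sand}), $|f_0\pm g|\le2tp^{\theta-1}$ on $E_t$. From (\ref{sub}) and (\ref{L}), uniformly in $t>0$,
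\[
\PP\big(E_t\cap\{\|\mathbf w\|_\infty\le1\}\big)\le Cn^{-m-v}\big(t\,n^{(1-\theta)m+\omega'}\big)^q=o(1)\,t^q.
\]
Where $\|\mathbf w\|_\infty>1$ we have $|f_0\pm g|\ge c$, so $p^{1-\theta}\le Ct$ on that part of $E_t$. For small $t$, this part is empty if $\theta=1$. If $\theta=0$, it has probability at most $Ct(\log\frac1t)^{d/2}$ by (\ref{lowdens}), and $q<1$. So there is $t_0>0$, independent of $n$, such that $\PP(E_t)\le c_0t^q$ for $t\le t_0$ and large $n$.

Both $D$ and $p$ tend to $\mathcal N(\cdot,0,I)$, pointwise and in $L^1$. Hence the law of $|D(X)|/p(X)^\theta$ converges weakly to its law in the one-component model. It follows that $\PP(E_t)\le c_*(t+o(1))^q+o(1)$ uniformly in $t$. This is at most $c_0t^q$ for $t\ge t_0$ and large $n$. Thus $\rho_1$ and $\rho_2$ satisfy Assumption \ref{noise}.

\emph{Step 5: Le Cam's two-point argument.} If $\|\mathbf w\|_\infty\le c\eta$ with $c$ small, then $f_0\le h_0/4$ and $g\ge h_0/2$ by (\ref{f0}) and (\ref{g}). So $D_1\ge cn^{-m}h$ and $D_2\le-cn^{-m}h$ on a set of points $x$ of volume at least $cn^{-v}N^{-d/2}$. By (\ref{excess}), the excess risks of any function under $\rho_1$ and $\rho_2$ have sum at least $cn^{-m-\omega'-v}N^{-d/2}$. By Step 2, the total variation distance between the two laws of the sample tends to $0$. Integrating the sum against the minimum of these two laws gives $\mathfrak R_n\ge cn^{-m-\omega'-v}N^{-d/2}$ for large $n$. As $L$ can be arbitrarily large, the proposition follows.
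\end{proof}

\begin{remark}\label{sharp}
Steps 1 and 2 do not use the second inequalities in (\ref{cond}) and (\ref{L}), so they apply to every $m\in(0,m_2)$. They give $H^2=o(1/n)$ and a point where $p\asymp n^{-m}$ and $|D_1-D_2|\asymp n^{-\omega'}p$. Since $\omega$ is continuous and $L$ is arbitrary, Theorem \ref{compare} fails if $\omega(m)$ is replaced by a larger number.
\end{remark}

\subsection{Choosing the Parameters}
\begin{proof}[Proof of Theorem \ref{lower}]
Integrating Theorem \ref{upper} over $\delta$ gives the upper bound. For the lower bound, let $m$ attain the minimum in (\ref{gamma}), and set
\[
v_*=\big(q\omega(m)+(1-\theta)qm-m\big)_+,\qquad\text{so that}\qquad\gamma_\theta=m+\omega(m)+v_*.
\]
As $\gamma_\theta<(q+1)/2\le1$, every minimizer satisfies $0<m<1\le m_2$. It suffices to find an even $J$ with
\begin{equation}\label{J}
\frac{v_*}{\omega(m)}<\frac dJ\le q,
\end{equation}
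for then Proposition \ref{twopoint} applies to every $v$ slightly larger than $v_*$. If $v_*=0$, any large even $J$ will do.

If $\theta=1$, we can arrange that $v_*=0$. Indeed, while $m<q\omega(m)$ the objective in (\ref{gamma}) equals $(1+q)\omega(m)$, which is non-increasing. So we may increase $m$ until $m=q\omega(m)$.

There remains the case $\theta=0$ and $v_*=q\omega(m)-(1-q)m>0$. Then $m\ge m_1$, since otherwise a small increase of $m$ would lower the objective. Hence $\omega(m)/m\le\omega(m_1)/m_1=\Lambda/2$. By (\ref{dim}),
\[
\frac{v_*}m\le\frac{q\Lambda}2-(1-q)\le\frac{d(1-q)}{2q}.
\]
The interval $[d/q,\ d\omega(m)/v_*)$ therefore has length $d(1-q)m/(qv_*)\ge2$. It contains an even integer $J$, which satisfies (\ref{J}).
\end{proof}

\section{Conclusions}\label{sec:concl}
For Gaussian mixtures with any number of components, the optimal classification exponent depends on the variance ratio through the function $\omega$, and a ReLU network trained by likelihood attains it. Placing the noise condition on the discriminant function or on the regression function leads to different exponents, namely $1/(2-q)$ and $(q+1)/(q+2)$ when $\kappa\ge2$.

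Our rates are exact up to factors $n^{o(1)}$, and the constants depend on $d$. The lower bound lets $K$ grow with $n$, so for a fixed $K$ we claim only the upper bound. When $\theta=0$ and (\ref{dim}) fails, we have not determined the minimax exponent. There $\gamma_0$ is the best exponent that is valid in all dimensions, and Proposition \ref{dimone} shows that a particular dimension can do better. We also do not know whether a loss that ignores the distribution of $X$ can attain $\gamma_\theta$ for every $\kappa$.

\appendix
\section{Proof of Supporting Lemmas}
\subsection{Proof of Lemma \ref{range}}
By (\ref{tails}), the complement of a ball of radius $C\sqrt{\log(1/t)}$ has probability at most $t$. Inside the ball, $\{p\le t\}$ has probability at most $t$ times the volume. This gives the upper bound.

On each ray from the origin there is a segment on which $p$ stays in $[t/e,t]$ and passes from $t$ to $t/e$. By (\ref{tails}), it lies at distance of order $\sqrt{\log(1/t)}$ and has length at least $c/\sqrt{\log(1/t)}$. Polar coordinates give the lower bound. The statement for $\theta=0$ follows from $|D|\le p$.

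If $D$ takes both signs, join a small ball where $D>0$ by parallel segments to a translate where $D<0$. The locally Lipschitz function $f_\rho$ vanishes somewhere on each segment. So $\PP(|f_\rho(X)|\le t)$ is at least a positive multiple of $t$ for small $t$.\qed

\subsection{Proof of Lemma \ref{omegaprop}}
For $\kappa\ge2$ we have $\omega(m)=(1-m)_+/2$. Let $\kappa<2$. The comparison with $(1-m)/2$ and the continuity on $[0,m_2)$ follow from (\ref{omega}), because $m_2>1$ and $\sqrt{\beta/\alpha}$ increases from the value $1/k$ at $m_1$. For $m_1\le m<m_2$, (\ref{grad}) and (\ref{inf}) give
\[
\omega(m)=\frac12\int_{s_0}^\infty(k-Q(s))\Big(\alpha+\frac\beta{s^2}\Big)ds>0.
\]
This tends to $0$ as $m\uparrow m_2$, since $s_0\to\infty$ and $\alpha,\beta\le1/B$.

If $m_1\le m<m'<m_2$, then $V(w)=W_m(wm/m')$ satisfies (\ref{obst}) for $m'$ with $\epsilon=0$. Hence $\omega(m')\le\omega(m)$, and $\omega$ is non-increasing.

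Now take $m=1$, so that $\beta=\EE/((1-k^2)\KK)$. For $s>1$ we have $w(s)+1\le2\beta(s-1)\le\beta(s^2-1)$. Therefore
\[
Q(s)^2=k^2-\frac{1-k^2}{s^2-1}\ge k^2-\frac{\EE}{\KK\,(w+1)}.
\]
As $\kappa\downarrow1$, the right side tends to $1$ for each $w\in(-1,0]$. Since $Q^2\le1$ for $s>1$, we get $\omega(1)=\frac12\int_{-1}^0\sqrt{(Q^2)_+}\,dw\to\frac12$.\qed

\subsection{Proof of Lemma \ref{gate}}
By \cite[Proposition 2 and its proof]{Ya}, there is a ReLU network $f_\ell:[0,1]\to[0,1]$ of bounded width and depth $O(\ell)$ with $|f_\ell(t)-t^2|\le4^{-\ell}$. Let $b^2=\log(4/\epsilon)$ and $\ell=\lceil\log_2(4db^2/\epsilon)\rceil$. Set
\[
U=b^2\sum_{i=1}^df_\ell\big(\min\{|r_i|/b,1\}\big),\qquad G_\epsilon(r)=\underbrace{f_\ell\circ\cdots\circ f_\ell}_{\ell\text{ times}}(1-2^{-\ell}U).
\]
We have $|e^{-U}-e^{-\|r\|^2}|\le db^24^{-\ell}+e^{-b^2}$ and $|(1-2^{-\ell}U)^{2^\ell}-e^{-U}|\le2^{-\ell}U^2e^{-U}\le2^{-\ell}$. Each squaring at most doubles the error and adds $4^{-\ell}$, so $|G_\epsilon-(1-2^{-\ell}U)^{2^\ell}|\le2^{-\ell}$. Each of these four terms is at most $\epsilon/4$.\qed

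\subsection{Proof of Lemma \ref{reduce}}
We follow the moment matching argument of \cite{GV}. Outside a ball of radius $C\sqrt{\log n}$, every component density is below $n^{-3}$. Inside it, the quadratic exponent of each component is at most $C\log n$. Truncating the exponential series therefore approximates the component there, within $n^{-3}/2$, by a polynomial $T_j$ of degree $O(\log n)$. Associate with component $j$ the pair $(T_j,0)$ or $(0,T_j)$ according to its class. These pairs lie in a space of dimension $O((\log n)^d)$. By Carath\'eodory's theorem, their average with weights $P_j$ is a convex combination of $O((\log n)^d)$ of them. The new weights define $\rho'$.\qed

\section{Proof of Propositions \ref{values} and \ref{dimone}}
\begin{proof}[Proof of Proposition \ref{values}]
The minimum in (\ref{gamma}) is attained because $\omega$ is continuous and the objective is at least $m$. Replace $\omega(m)$ by $(1-m)/2$. The first entry of the maximum then increases strictly from $1/2$, and the second decreases strictly from $(q+1)/2$. For $\theta=0$ they meet at $m=q/(2-q)$, with value $1/(2-q)$. For $\theta=1$ they meet at $m=q/(q+2)$, with value $(q+1)/(q+2)$.

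By Lemma \ref{omegaprop}, the true objective equals this one on $[0,m_1]$ and is strictly larger elsewhere. So $\gamma_\theta$ is at least the stated value, with equality exactly when the meeting point is at most $m_1=1/(1+\Lambda)$. This gives the two conditions on $\Lambda$. A small $m>0$ shows that $\gamma_\theta<(q+1)/2$. Finally, $\gamma_\theta\ge\min\{1,(1+q)\omega(1)\}$, which tends to $(q+1)/2$ as $\kappa\downarrow1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dimone}]
We use the notation of Subsection \ref{levels} and may assume that $N$ is large. Put $b=(1-q)/8$, $m_0=(2q-1)/9$ and $\eta=e^{-bN}$. Consider a level with $m\le m_0$, and let $\psi=e^{mN}D$. We have $S_j\subset[-C\sqrt N,C\sqrt N]$. Within distance $\eta$ of $S_j$, $p\asymp e^{-mN}$ and $|\psi''|\le CN$. On $S_j$, (\ref{margin}) gives $|\psi|\le C\epsilon_j\le\eta^2$, because $\omega(m)\ge4/9>2b$.

Suppose that $|\psi'(x)|\le\eta$ at some $x\in S_j$. Then $|D|\le CN\eta^2e^{-mN}$ on an interval of probability at least $c\eta e^{-mN}$. This contradicts Assumption \ref{noise}, since $(2q-1)b>(1-q)m_0$. Hence $|\psi'|>\eta$ on $S_j$.

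Cover $S_j$ by $O(N^{3/2}/\eta)$ intervals of length $c\eta/N$ that meet it. On each of them $|\psi'|\ge\eta/2$, so each meets $S_j$ in measure at most $C\epsilon_j/\eta$. It follows that
\[
\int_{S_j}|D|\le CN^{3/2}\epsilon_j^2/\eta^2\le e^{-(2\omega(1)-2b)N+C\sqrt N}.
\]
For the levels with $m>m_0$ we keep (\ref{level}). Theorem \ref{upper} thus holds with the exponent
\[
\min\{1,\ 2\omega(1)-2b,\ (1+q)\omega(1)+qm_0\}.
\]
By Lemma \ref{omegaprop}, its limit as $\kappa\downarrow1$ exceeds $(q+1)/2$.
\end{proof}

\end{document}
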